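# Monte Carlo integration by maximum likelihood when every draw has its own normalizing constant

Claude

*Autonomous unpublished manuscript*

**Summary.** In the Markov chain model of Kong, McCullagh, Meng, Nicolae and Tan, the likelihood equations contain as many unknown normalizing constants as there are draws. Vardi questioned whether the resulting estimator is consistent. We prove that it is, for every Harris ergodic chain with positive stationary density whose samplers are connected by overlap, and for every integrand that they cover in a stated sense. No continuity, boundedness or moment condition is placed on the transition density. Ergodicity cannot be weakened to recurrence. For general designs, including multiple and inhomogeneous chains, we give a finite sample expansion whose leading term is the efficient score. The remainder is $k/n$, for an effective number of samplers $k$, times a fixed power of a parameter that measures mixing, overlap and coverage. For a fixed ergodic chain with maximal correlation below 1, the Fisher information therefore gives the correct error for covered integrands if two density ratios have a moment of order greater than 1/2. The exponent 1/2 cannot be lowered. The same argument gives a central limit theorem for entropic transport plans under a moment condition and a spectral gap, without a bounded cost.

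*Keywords*: Biased sampling; Bridge sampling; Entropic optimal transport; Fisher information; Incidental parameters; Iterative proportional scaling; Markov chain Monte Carlo methods; Normalizing constant

## 1. Markov chains and unknown normalizing constants

Let $\mu$ be a measure on a set $\Gamma$, write $c(f)=\int f\,d\mu$, and suppose that ratios $c(f)/c(g)$ are required. Kong *et al.* (2003) made this a problem of inference by declaring $\mu$ unknown and estimating it by maximum likelihood from simulated draws. When a fixed list of samplers is used many times over, their estimator is that of Vardi (1985), known in chemistry as the multistate Bennett acceptance ratio (Shirts and Chodera, 2008). Gill *et al.* (1988) gave its large sample theory.

In their section 3.6, Kong *et al.* made a bolder proposal. If a Markov chain has a transition density that is known only up to normalization, each step may be treated as a single draw from a new sampler. There are then $n$ unknown constants and $n$ observations. They argued that irreducibility should suffice, because the real parameter is $\mu$. In point (h) of his discussion, Vardi suspected that more would be needed. The reply left open which integrals can be estimated consistently, and so also when the variance obtained from the Fisher information can be trusted.

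This paper examines both matters for the maximum likelihood estimator. Theorem 1 shows that three conditions give consistency: the chain is ergodic, the samplers are connected and the integrand is covered. None of the three can be omitted. Theorem 2 shows that, for designs with adequate mixing and overlap, the $n$ constants behave like $k$ parameters, where $k$ is a truncated mean of a density ratio. The estimator is then efficient for covered integrands when $k$ is somewhat smaller than $n^{1/2}$. Theorem 3 shows that beyond this threshold maximum likelihood can converge at the wrong rate, even for a uniformly ergodic chain.

Earlier work on Markov chain samples concerns a fixed number of constants (Geyer, 1994; Doss and Tan, 2014) or normalized transition densities (Tan, 2008). Micaletto (2026) gives finite sample bounds for a finite list of distributions, and Papaspiliopoulos *et al.* (2026) study a linearized relative of Vardi's estimator. The closest results on the scaling of large random tables come from optimal transport, and are discussed in Section 6.2.

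## 2. Illustration

Take $\mu$ to be Lebesgue measure on the line, fix $0<\rho<1$, and let the chain move from $s$ to $x$ with density proportional to
$$q(x;s)=\exp\{-(x^2-2\rho sx)/(2-2\rho^2)\}.$$
This is a Gaussian autoregression, and we pretend not to know $c(s)=\int q(x;s)\,dx$. The ratio of the transition density to the stationary density is $\sum_m\rho^me_m(s)e_m(x)$, where the $e_m$ are the normalized Hermite polynomials. It is bounded neither above nor away from 0. Nevertheless the effective number of samplers is at most $1/(1-\rho)$ for every $n$. By Corollary 1, the estimate of $\log\{c(s)/c(s')\}$ is asymptotically normal with variance
$$n^{-1}\sum_{m\ge1}\frac{\rho^{2m}}{1-\rho^{2m}}\{e_m(s)-e_m(s')\}^2,$$
which is the inverse Fisher information.

The second example looks more benign. The states are two hubs $a,b$ and the positive integers. The measure $\mu$ is counting measure, and $q$ is the following transition matrix.

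| From | to $a$ | to $b$ | to the integer $y$ |
|---|---|---|---|
| $a$ or $b$ | $1/4$ | $1/4$ | $p_y/2$ |
| $y$ | $0$ | $1/2$ | $1/2$ |

Here $\sum p_y=1$ and $p_y\propto y^{-1/(1-r)}$, with $0<r<1/2$. Every state leads to $b$ with probability at least $1/4$, so the chain is uniformly ergodic. By counting the moves out of the hubs we can estimate $\mu(b)/\mu(a)$ with error $O_p(n^{-1/2})$. The error of the maximum likelihood estimator is at least of order $n^{-r}$. In this chain the effective number of samplers grows like $n^{1-r}$.

## 3. A model with one draw per sampler

### 3.1. Problem formulation

Let $\Gamma$ and the set $\mathcal S$ of samplers be standard Borel spaces, let $\mu$ be $\sigma$-finite, and let $q(x;s)$ be known, finite, non-negative and measurable. Assume that $c(s)=\int q(x;s)\,d\mu$ is finite and positive, and let $P_s$ have density $p(x|s)=q(x;s)/c(s)$.

The data are pairs $(S_t,X_t)$ for $t=1,\dots,n$. The design selects $S_t$ from the past by a rule that does not involve $\mu$. Given $S_t$ and the past, $X_t$ has distribution $P_{S_t}$. Fixed designs, several chains listed in succession and inhomogeneous chains are all of this form.

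A *Markov design* is one in which $S_{t+1}$ is generated from $X_t$ by a fixed kernel. The main cases are $S_{t+1}=X_t$ and data augmentation. We call it *ergodic* if $X_t$ is aperiodic and positive Harris recurrent, with a stationary density that is positive $\mu$-almost everywhere.

The estimator $\hat\mu$ puts mass $m_j>0$ at the draw $X_j$, so that $\hat c(f)=\sum_jf(X_j)m_j$. The fitted probabilities form the table
$$A_{ij}=q(X_j;S_i)m_j/\hat c_i,\qquad \hat c_i=\sum_jq(X_j;S_i)m_j .$$
Its rows sum to 1, and the likelihood equations say that its columns do so too. An exact solution need not exist. However, the diagonal is positive, so iterative proportional scaling achieves
$$\sum_j|A_{\cdot j}-1|\le 1/n \tag{3.1}$$
in finitely many steps (Sinkhorn and Knopp, 1967). A dot denotes summation. By the maximum likelihood estimator we mean any choice of masses satisfying (3.1), which includes every exact solution.

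### 3.2. Four features of a design

Let $\sigma_t$ and $\pi_t$ be the distributions of $S_t$ and $X_t$, and let $\sigma$ and $\pi$ be their averages over $t$. We also write $\pi(x)=\int p(x|s)\,\sigma(ds)$ for the density of $\pi$. The ratio
$$w(s,x)=p(x|s)/\pi(x)$$
integrates to 1 in either argument. Double integrals are with respect to $\sigma\times\pi$ unless otherwise indicated. In statements about ergodic Markov designs, the quantities of this subsection refer to the stationary chain.

*Mixing.* Let $\beta(L)$ be the supremum over $t$ of the total variation distance between the joint law of the pairs up to time $t$ and from time $t+L$ onwards, and the product of their two laws. If some times are divided into $m$ consecutive groups with gaps of at least $L$, treating the groups as independent changes any probability by at most $m\beta(L)$. For an ergodic Markov design, $\beta(L)\to0$ (Bradley, 2005).

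*Overlap.* The operator $P\xi(s)=\int\xi\,dP_s$ maps $L^2(\pi)$ to $L^2(\sigma)$ and has kernel $w$. Let $P^*$ be its adjoint. Its norm $\rho$ on functions of mean 0 is the maximal correlation between a sampler and its draw.

The design is *connected* if there is no set $E$ with $0<\pi(E)<1$ such that $P_s(E)\in\{0,1\}$ for $\sigma$-almost all $s$. This is weaker than $\rho<1$. It is necessary for identifiability, since otherwise $\mu$ could be doubled on $E$ without altering the samplers.

*Coverage.* A function $f$ is *$\epsilon$-covered* if
$$\sigma\{s:p(x|s)\ge\epsilon|f(x)|\}\ge\epsilon\quad\text{for $\mu$-almost all }x, \tag{3.2}$$
and *covered* if this holds for some $\epsilon>0$. It follows that $|f|\le\pi/\epsilon^2$. The set of samplers in (3.2) may vary with $x$. In the autoregression, for instance, $q(\cdot\,;s_0)$ is covered by $s\in[s_0,s_0+1]$ when $x\ge0$ and by $s\in[s_0-1,s_0]$ when $x<0$.

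*Effective number of samplers.* Put
$$k=\max_{l\ge0}\ n^{-1}\sum_{t\le n-l}E\min\{w(S_{t+l},X_t),n\}. \tag{3.3}$$
The term $l=0$ equals $\iint w\min(w,n)$. For $n\ge2$ this is at least 1, because $w\min(w,n)\ge2w-1$. The other terms allow for a later sampler having high density at an earlier draw. If there are only $J$ samplers, then $w(s,x)\le1/\sigma\{s\}$ and so $k\le J$. Truncation of a density ratio near the sample size is also the device of Chatterjee and Diaconis (2018) for importance sampling.

### 3.3. Stability of proportional scaling

Put $W_{ij}=w(S_i,X_j)/n$. Then
$$A_{ij}=W_{ij}\,e^{\eta_j-\theta_i},\qquad e^{\theta_i}=\hat c_i/c(S_i),\qquad e^{\eta_j}=nm_j\pi(X_j).$$
Thus $\theta$ and $\eta$ are logarithmic errors. A few of them may be enormous, so let $u_i$ and $v_j$ be $\theta_i$ and $\eta_j$ clipped to $[-1,1]$. Rescaling $\hat\mu$ adds one constant to all the $\theta_i$ and $\eta_j$ and has no effect on ratios. We fix the scale by $\sum u_i+\sum v_j=0$, and write
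$$U=\sum u_i^2+\sum v_j^2 .$$
The next two lemmas are deterministic. Throughout, $C$ is an absolute constant that may change from line to line.

**Lemma 1.** *Let $B$ be a non-negative table and let $D\ge1$ satisfy*
$$\sum_i\min\Big(1,\sum_j|W_{ij}-B_{ij}|\Big)+\sum_i(B_{i\cdot}-1)^2+\sum_j(B_{\cdot j}-1)^2\le D. \tag{3.4}$$
*Then*
$$\sum_{i,j}B_{ij}(v_j-u_i)^2\le C\{D+(DU)^{1/2}\}, \tag{3.5}$$
$$\sum_{i,j}|A_{ij}-B_{ij}(1+v_j-u_i)|\le C(D+U). \tag{3.6}$$

*Proof.* Any $m$ rows, or $m$ columns, carry mass at most $m+1$ in $A$ and at most $m+(mD)^{1/2}$ in $B$. Call row $i$ bad if $\sum_j|W_{ij}-B_{ij}|>1$. There are at most $D$ bad rows, and over the other rows $\sum|W_{ij}-B_{ij}|\le D$.

Clipping preserves order, and $|v_j-u_i|\le\min(2,|\eta_j-\theta_i|)$. Since $1-e^{-d}\ge d/3$ on $[0,2]$,
$$\tfrac13W_{ij}(v_j-u_i)^2\le(A_{ij}-W_{ij})(v_j-u_i).$$
Sum over the rows that are not bad, replace $W$ by $B$ and restore the bad rows. Each side changes by at most $CD$. The right-hand side becomes
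$$\sum_jv_j(A_{\cdot j}-B_{\cdot j})-\sum_iu_i(1-B_{i\cdot})\le1+(DU)^{1/2},$$
which proves (3.5).

For (3.6), discard the bad rows, the rows and columns with $|u_i|=1$ or $|v_j|=1$, and those whose total in $B$ exceeds 2. They number at most $2D+U$, and so contribute at most $C(D+U)$. Elsewhere $A_{ij}=W_{ij}e^{v_j-u_i}$. Replacing $W$ by $B$ costs at most $e^2D$. Linearizing the exponential costs at most $4\sum B_{ij}(u_i^2+v_j^2)\le8U$, the sum being over the retained entries. ∎

**Lemma 2.** *If $p(X_j|S_i)\ge\epsilon|f(X_j)|$ for at least $\delta n$ values of $i$, and $U\le\delta n/2$, then $nm_j|f(X_j)|\le4e/(\epsilon\delta)$.*

*Proof.* At least $\delta n/2$ of these values have $\theta_i<1$, and $m_j\sum_ip(X_j|S_i)e^{-\theta_i}=A_{\cdot j}\le2$. ∎

Testing a monotone equation against a truncation of its own solution is a familiar method for elliptic equations with rough data (Boccardo and Gallouët, 1989). Here it removes any need to control the largest scaling factor.

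## 4. Consistency

**Theorem 1.** *Consider either an ergodic Markov design with any initial state, or a stationary design with $\beta(L)\to0$ and $\pi>0$ $\mu$-almost everywhere. Suppose that the design is connected. With the scale fixed as in Section 3.3, the following limits hold in probability.*

*(a) $U/n\to0$. Thus, apart from a vanishing proportion, the $n$ constants are estimated with vanishing relative error.*

*(b) $\hat c(f)\to c(f)$ for every covered $f$. Hence ratios of such integrals with non-zero denominator are estimated consistently.*

*(c) The limit in (b) also holds for every integrable $f\ge0$ if the largest $\lceil\delta_nn\rceil$ terms of $\hat c(f)$ are omitted, where $\delta_n\to0$ sufficiently slowly. The permissible rate depends on $f$ and on the law of the data.*

*Proof.* Let $\tilde w$ be the average of $w$ over the cells of a finite product partition of $\mathcal S\times\Gamma$. Like $w$, it integrates to 1 in each argument. Refine the partition as $n$ grows, so that $\iint|w-\tilde w|\to0$. Do this slowly enough that $\sup\tilde w=o(n)$ and that, over the non-null cells of $\mathcal S$ and of $\Gamma$, the ratios of empirical to true frequencies tend uniformly to 1 in probability.

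Put $B_{ij}=\tilde w(S_i,X_j)/n$. Its margins tend uniformly to 1. Fix $L$. By stationarity, the entries with $|i-j|<L$ contribute $o_p(1)$ to $\sum_j|W_{ij}-B_{ij}|$, at a rate that does not depend on $i$. The other entries would contribute at most $\iint|w-\tilde w|$ in expectation if $S_i$ were independent of the corresponding draws. Hence
$$\limsup_n\,\max_iE\min\Big(1,\sum_j|W_{ij}-B_{ij}|\Big)\le3\beta(L).$$
Since $L$ is arbitrary, (3.4) holds with $D=o_p(n)$. As $U\le2n$, inequality (3.5) gives $\sum B_{ij}(v_j-u_i)^2=o_p(n)$.

We transfer this to the population. Let $(S,X)$ have density $w$ with respect to $\sigma\times\pi$, and let $\omega,\omega'$ be independent uniform variables. Choose $u=u(S,\omega)$ so that, given $S$, it has the empirical distribution of those $u_i$ for which $S_i$ is in the cell of $S$. Choose $v=v(X,\omega')$ likewise. With the data held fixed in the expectations, the three quantities
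$$E(u-v)^2,\qquad E(u+v),\qquad E(u^2+v^2)-U/n$$
tend to 0 in probability. It suffices for (a) to show that, along any non-random sequence of such functions bounded by 1, the first two limits imply $E(u^2+v^2)\to0$.

Pass to a subsequence on which $\bar v(x)=Ev(x,\omega')$ converges in the weak\* topology of $L^\infty(\pi)$. Since $w(s,\cdot)$ is integrable, $P\bar v$ converges almost everywhere, and hence in $L^2(\sigma)$. Also
$$E\{u-P\bar v(S)\}^2\le E(u-v)^2\to0 .$$
So $u$ converges in mean square to a function $u_\infty(S)$. By symmetry, along a further subsequence $v$ converges to a function $v_\infty(X)$, and $u_\infty(S)=v_\infty(X)$ almost surely. Connectedness, applied to the level sets of $v_\infty$, makes this common value a constant. The constant is 0 because $E(u+v)\to0$. This proves (a).

For (b), let $f$ be $\epsilon$-covered and fix $L$. Select $N\sim n/(2L)$ times at spacing $L$, starting beyond $n/2+L$. Apply the coupling lemma of Berbee (1979) successively to the corresponding samplers. It yields independent variables $S'_1,\dots,S'_N$ with law $\sigma$, independent of $(X_j)_{j\le n/2}$, each differing from its original with probability at most $\beta(L)$.

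By Hoeffding's inequality and a union bound, with probability tending to 1 every $j\le n/2$ has $p(X_j|S'_l)\ge\epsilon|f(X_j)|$ for at least $\epsilon N/2$ values of $l$. The probability of more than $\epsilon N/4$ disagreements is at most $4\beta(L)/\epsilon$. Reversing time deals with $j>n/2$. Since $L$ is arbitrary, Lemma 2 gives $\max_jnm_j|f(X_j)|=O_p(1)$. Now
$$\hat c(f)=n^{-1}\sum_je^{\eta_j}(f/\pi)(X_j). \tag{4.1}$$
At most $U$ terms have $|\eta_j|\ge1$. In the others $|e^{\eta_j}-1|\le2|v_j|$, and $f/\pi$ is bounded. Part (b) follows from (a) and the ergodic theorem.

For (c), part (a) shows that the empirical distribution of the summands in (4.1) converges weakly to the law of $(f/\pi)(X)$. Trimmed means therefore converge for each fixed trimming fraction. Their limits tend to $c(f)$ as the fraction tends to 0, and a diagonal choice gives $\delta_n$. ∎

Random truncation, which prompted Vardi's remark, is the case of independent pairs in which $q(\cdot\,;s)$ is an indicator. Woodroofe (1985) and Efron and Petrosian (1999) studied half-lines and intervals. Theorem 1 allows arbitrary measurable sets, although for half-lines Woodroofe's results include integrands that are not covered.

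## 5. Simulation error and Fisher information

### 5.1. A finite sample expansion

The design is now arbitrary, and need not be stationary. Let $f$ and $g$ be covered, with non-zero integrals. Suppose that $\rho<1$, and put
$$\psi=\frac1\pi\Big\{\frac f{c(f)}-\frac g{c(g)}\Big\},\qquad \phi=\sum_{l\ge0}(P^*P)^l\psi,\qquad V=\int\psi\phi\,d\pi .$$
Along the submodel $e^{\tau\xi}d\mu$ with $\xi$ bounded, the score at $\tau=0$ is $\sum_t\{\xi(X_t)-P\xi(S_t)\}$. Its variance is $n\int\xi(I-P^*P)\xi\,d\pi$, and the derivative of $\log|c(f)/c(g)|$ is $\int\psi\xi\,d\pi$. The information bound is therefore $V/n$. This is the variance of the normalized efficient score
$$T=n^{-1}\sum_t\{\phi(X_t)-P\phi(S_t)\}.$$
We estimate $V$ by
$$\hat V=n^{-1}\sum_{l=0}^{L-1}\hat\psi^{\mathsf T}(A^{\mathsf T}A)^l\hat\psi,\qquad \hat\psi_j=nm_j\Big\{\frac{f(X_j)}{\hat c(f)}-\frac{g(X_j)}{\hat c(g)}\Big\}.$$
Then $\hat V/n$ is the variance given by formula (4.2) of Kong *et al.*, with the generalized inverse replaced by $L$ terms of its geometric series. Write
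$$Z=\frac{\hat c(f)/\hat c(g)}{c(f)/c(g)}.$$

**Theorem 2.** *There is an absolute constant $K$ with the following property. Suppose that $n\ge3$, and that $L$ is an integer such that $f/c(f)$ and $g/c(g)$ are $L^{-1}$-covered and*
$$\beta(L)\le n^{-10},\qquad (1-\rho)L\ge10\log n,\qquad kL^K\le n. \tag{5.1}$$
*Then, with probability at least $1-1/L$,*
$$|Z-1-T|\le L^Kk/n,\qquad|\hat V-V|\le L^K(k/n)^{1/2}. \tag{5.2}$$
*Along any sequence of such problems in which $kL^K=o(n^{1/2})$ and $V$ is bounded away from 0,*
$$(n/\hat V)^{1/2}\log Z\to N(0,1)\quad\text{in distribution.} \tag{5.3}$$

The sample space, its dimension and the regularity of $q$ enter only through $k$ and $L$.

In the proof, $x\preceq y$ means $|x|\le L^Cy$. For random $x$ we allow an exceptional event of probability $L^{-10}$, so that $E|x|\preceq y$ implies $x\preceq y$. Fewer than $L^9$ such events will be discarded. The constant $K$ is chosen last, larger than every exponent that occurs. Note that $L\ge11$ and $\rho^L\le n^{-10}$.

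### 5.2. A truncated table and its margins

Put $\varepsilon=(1-\rho)/100$, so that $\varepsilon\ge L^{-2}$. Put $M=n/L^{C_0}$, where the absolute constant $C_0$ is fixed in Section 5.3. Then $\iint(w-M)_+\le k/M$.

Let $G$ be the set of $s$ for which $\int(w-M)_+\,d\pi\le\varepsilon$, and define $G'\subset\Gamma$ symmetrically. Their complements have probability at most $k/(M\varepsilon)$. The kernel $\tilde w=\min(w,M)\,1_G1_{G'}$ satisfies
$$\iint(w-\tilde w)\preceq k/n,\qquad\iint\tilde w^2\le k,\qquad\|\tilde w-1\|\le\rho+2\varepsilon, \tag{5.4}$$
where the last norm is the operator norm. To check it, write
$$\tilde w-1=(w-1)1_G1_{G'}-(w-M)_+1_G1_{G'}-(1-1_G1_{G'}).$$
The first term has norm at most $\rho$. The second has norm at most $\varepsilon$ by Schur's test. The third has Hilbert–Schmidt norm at most $\varepsilon$ by (5.1).

Call the pairs with $|i-j|<L$ the *band*. Set $B_{ij}=0$ in the band and $B_{ij}=\tilde w(S_i,X_j)/n$ outside it. For a function $h(s,x)$, write $h_{ij}=h(S_i,X_j)$ and
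$$h_1(s)=\int hw\,d\pi,\qquad h_2(x)=\int hw\,d\sigma,\qquad h_0=\iint hw .$$

**Lemma 3.** *Under the conditions of Theorem 2, (3.4) holds with $D\preceq k$. For each fixed $h$ with $|h|\le1$,*
$$\sum_i\Big\{\sum_jB_{ij}h_{ij}-h_1(S_i)\Big\}^2+\sum_j\Big\{\sum_iB_{ij}h_{ij}-h_2(X_j)\Big\}^2\preceq k, \tag{5.5}$$
$$\sum_{i,j}B_{ij}h_{ij}-\sum_ih_1(S_i)-\sum_jh_2(X_j)+nh_0\preceq k. \tag{5.6}$$

*Proof.* We first bound the band:
$$\sum_{|i-j|<L}E\min(W_{ij},1)\le4Lk,\qquad n^{-1}\sum_{|i-j|<L}\iint\tilde w\,d\sigma_i\,d\pi_j\le4Lk. \tag{5.7}$$
In the first sum, the diagonals with $i\ge j$ are bounded by definition (3.3). For $i<j$, the draw $X_j$ has density $w(S_j,\cdot)$ with respect to $\pi$, given $S_i$ and $S_j$. Since $\min(y,n)z\le\min(y,n)y+\min(z,n)z$,
$$E\min\{w(S_i,X_j),n\}\le E\min\{w(S_i,X_i),n\}+E\min\{w(S_j,X_j),n\}.$$
Each such diagonal thus contributes at most $2k$. The same calculation with an independent copy of $S_i$ gives the second bound in (5.7).

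Outside the band, treat $S_i$ as independent of the $X_j$. The first term in (3.4) then has expectation at most
$$4Lk+n\iint(w-\tilde w)+3n\beta(L)\preceq k.$$
The other terms in (3.4) are the case $h=1$ of (5.5).

Put $y=\tilde wh/n$, so that $|y|\le1$. Sums marked with a prime omit the band. The sum $\sum_j'\int y(S_i,\cdot)\,d\pi_j$ differs from $h_1(S_i)$ by at most
$$d_i=1-n^{-1}\sum\nolimits_j'\int\tilde w(S_i,\cdot)\,d\pi_j .$$
Here $0\le d_i\le1$, and $\sum Ed_i\preceq k$ by (5.4) and (5.7).

Let $e_{ij}=y(S_i,X_j)-\int y(S_i,\cdot)\,d\pi_j$. By (5.4), $\sum'_{i,j}Ee_{ij}^2\le k+1$. If $j$ is at distance at least $L$ from both $i$ and $j'$, then $|Ee_{ij}e_{ij'}|\le C\beta(L)$. Therefore
$$\sum_iE\Big(\sum\nolimits_j'e_{ij}\Big)^2\le2L(k+1)+Cn^3\beta(L).$$
This proves (5.5) for rows, and columns are treated in the same way.

For (5.6), centre $y(S_i,X_j)$ in both arguments, with respect to $\sigma_i$ and $\pi_j$, and call the result $e^\circ_{ij}$. The terms removed by centring sum to $\sum h_1(S_i)+\sum h_2(X_j)-nh_0$, with an error bounded by $\sum d_i$, its analogue for columns and $\sum Ed_i$.

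The expectation of $e^\circ_{ij}e^\circ_{i'j'}$ has modulus at most $C\beta(L)$ unless $i'$ and $j'$ both lie within $L$ of $\{i,j\}$. For each $(i,j)$ this leaves at most $16L^2$ pairs. Hence
$$E\Big(\sum\nolimits'e^\circ_{ij}\Big)^2\le16L^2(k+1)+Cn^4\beta(L),$$
and (5.6) follows because $k\ge1$. ∎

### 5.3. Overlap in the sample

**Lemma 4.** *Under the conditions of Theorem 2, $\|B-11^{\mathsf T}/n\|\le(1+\rho)/2$ with probability at least $1-2n^{-4}$.*

*Proof.* We use the inequality of Rudelson (1999), in the dimension-free form of Oliveira (2010, lemma 1). Let $Y_1,\dots,Y_N$ be independent copies of a vector $Y$ in a separable Hilbert space, with $|Y|^2\le R$ and $\|E(Y\otimes Y)\|\le1$. Then, for $0<t\le1$,
$$\mathrm{pr}\Big\{\Big\|N^{-1}\sum Y_l\otimes Y_l-E(Y\otimes Y)\Big\|>t\Big\}\le4N^2\exp\{-Nt^2/(CR)\}. \tag{5.8}$$
Put $H=\tilde w-1$. Then $|H|\le M$, and the integral of $H^2$ in either argument is at most $2M$. Let $N=\lfloor\varepsilon n/(8L)\rfloor$, so that $N\varepsilon^4/M\ge L^{C_0-13}$.

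Suppose first that $S'_1,\dots,S'_N$ and $X'_1,\dots,X'_N$ are independent samples from $\sigma$ and $\pi$. Apply (5.8) with $t=\varepsilon^2$ to the vectors $H(\cdot,X'_l)\in L^2(\sigma)$. By (5.4), their empirical second-moment operator has norm at most $(\rho+2\varepsilon)^2+\varepsilon^2$. It has the same norm as $\int z_sz_s^{\mathsf T}\,\sigma(ds)$, where $z_s$ has components $N^{-1/2}H(s,X'_l)$.

Chernoff's bound gives $\mathrm{pr}(|z_s|^2>4M)\le\exp\{-2N/(3M)\}$ for each $s$. Apply (5.8) again, given the $X'_l$, to the vectors $z_{S'_l}$, replacing by 0 any whose squared length exceeds $4M$. For a sufficiently large $C_0$, we conclude that the matrix $\{H(S'_l,X'_m)\}$ has norm at most $N(\rho+4\varepsilon)$, except with probability $n^{-9}$.

Now return to the data. Select $N$ row times and $N$ column times independently and uniformly from $\{1,\dots,n\}$. Call a selected time isolated if its cyclic distance from each of the other $2N-1$ is at least $L$. Let $H^*$ be the submatrix of $\{H(S_i,X_j)\}$ formed by the isolated rows and columns.

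Given the times, the isolated variables may be treated as independent at a cost of $n\beta(L)$. Supply fresh independent variables, with the appropriate laws $\sigma_i$ or $\pi_j$, for the remaining selections. On averaging over the times we obtain exactly the independent samples considered above. Thus $\|H^*\|\le N(\rho+4\varepsilon)$ except with probability $2n^{-9}$. Outside a set of data of probability $2n^{-4}$, the conditional probability of this exception is at most $n^{-5}$.

Fix such data. Let $\varpi_{ij}$ be the probability that entry $(i,j)$ belongs to $H^*$. If the cyclic distance between $i$ and $j$ is at least $2L$, then $\varpi_{ij}$ equals
$$\varpi=(N/n)^2\{1-(4L-2)/n\}^{2N-2}\ge(1-\varepsilon)(N/n)^2 .$$
In all cases $\varpi_{ij}\le2\varpi$. The restriction of a unit vector to the isolated rows, or columns, has expected squared length at most $N/n$. Since always $\|H^*\|\le n^2$, any unit vectors $\xi$ and $\zeta$ satisfy
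$$\sum_{i,j}\varpi_{ij}H(S_i,X_j)\xi_i\zeta_j\le(\rho+4\varepsilon)N^2/n+n^{-3}.$$
Divide by $n\varpi$. Replacing $\varpi_{ij}/\varpi$ by 1 changes the norm by at most $4LM/n$, and removing the band from $\tilde w$ changes it by at most $2LM/n$. Hence $\|B-11^{\mathsf T}/n\|\le\rho+10\varepsilon$. ∎

### 5.4. Proof of Theorem 2

By the choice of scale, $(\sum u_i)(\sum v_j)\le0$. Lemma 4 and (3.4) therefore give
$$\sum B_{ij}(v_j-u_i)^2=\sum B_{i\cdot}u_i^2+\sum B_{\cdot j}v_j^2-2u^{\mathsf T}Bv\ge\tfrac12(1-\rho)U-(DU)^{1/2}.$$
Comparison with (3.5) shows that $U\le CD/(1-\rho)^2\preceq k$. We can now combine (3.6), (5.5) and (5.6) by the Cauchy–Schwarz inequality. For each fixed $h$ with $\sup|h|\preceq1$,
$$\sum_{i,j}A_{ij}h_{ij}-\sum_i(1-u_i)h_1(S_i)-\sum_j(1+v_j)h_2(X_j)+nh_0\preceq k. \tag{5.9}$$

Coverage gives $|\psi|\le2L^2$. Let $\phi_L=\sum_{l<L}(P^*P)^l\psi$, so that $|\phi_L|\le2L^3$. Both $\phi-\phi_L$ and $(P^*P)^L\psi$ have norm $\preceq n^{-20}$ in $L^2(\pi)$.

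Take $h(s,x)=\phi_L(x)-P\phi_L(s)$. Then $h_1=0$, $h_0=0$ and $h_2=\psi-(P^*P)^L\psi$. Because $h$ is additive, (3.1) gives $\sum A_{ij}h_{ij}-nT\preceq1$. Thus (5.9) becomes
$$\sum_j(1+v_j)\psi(X_j)-nT\preceq k. \tag{5.10}$$

To replace $1+v_j$ by $e^{\eta_j}$, we check the hypothesis of Lemma 2. Fix $j$, and count the $i$ outside the band for which $p(X_j|S_i)\ge|f(X_j)/c(f)|/L$. Under independence, the conditional mean of the count is at least $n/L-2L$.

Split the count into residue classes modulo $L$. By Hoeffding's inequality, a class falls short of its conditional mean by $n/(4L^2)$ with probability at most $\exp\{-n/(8L^4)\}+n\beta(L)$. So all the counts are at least $n/(2L)$, outside a negligible event. Lemma 2 now gives, simultaneously for all $j$,
$$(e^{\eta_j}-1-v_j)\frac{f(X_j)}{c(f)\pi(X_j)}\preceq v_j^2, \tag{5.11}$$
and likewise for $g$. From (4.1), (5.10) and (5.11),
$$\hat c(f)/c(f)-\hat c(g)/c(g)-T\preceq k/n .$$

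By mixing, an average over $t$ of a fixed function of $(S_t,X_t)$ of size $\preceq1$ differs from its mean by $\preceq n^{-1/2}$. It follows from (4.1) and (5.11) that $\hat c(g)/c(g)-1\preceq(k/n)^{1/2}$, and likewise for $f$. Also $T\preceq n^{-1/2}$. Division by $\hat c(g)/c(g)$ proves the first bound in (5.2).

For the second bound, (3.6) gives $\sum|A_{ij}-B_{ij}|\preceq(nk)^{1/2}$. Together with (5.5), this shows that for a fixed bounded $\xi$ the vectors $A\{\xi(X_j)\}$ and $\{P\xi(S_i)\}$ differ by $\preceq(nk)^{1/2}\sup|\xi|$ in $\ell^1$. The same holds for $A^{\mathsf T}$ and $P^*$.

Apply these bounds to the $2L$ functions $\psi,P\psi,P^*P\psi,\dots$. Both $A$ and $A^{\mathsf T}$ have norm at most $1+1/n$ on $\ell^1$. By (5.11), $\max|\hat\psi_j|\preceq1$ and $\sum|\hat\psi_j-\psi(X_j)|\preceq(nk)^{1/2}$. Telescoping gives
$$\hat V-n^{-1}\sum_j\psi(X_j)\phi_L(X_j)\preceq(k/n)^{1/2},$$
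and this average differs from $V$ by $\preceq n^{-1/2}$.

Finally, the martingale differences $\phi_L(X_t)-P\phi_L(S_t)$ are bounded by $4L^3=o(n^{1/2})$. The average of their squares differs from $V$ by $\preceq n^{-1/2}$. The martingale central limit theorem (McLeish, 1974) and (5.2) give (5.3). ∎

## 6. Applications

### 6.1. Homogeneous chains and data augmentation

**Corollary 1.** *Consider an ergodic Markov design with $\rho<1$ and any initial state. Suppose that, for some $0<r\le1$, the stationary chain satisfies*
$$E\{w(S_1,X_1)^r+w(S_2,X_1)^r\}<\infty. \tag{6.1}$$
*For covered $f$ and $g$ with non-zero integrals,*
$$Z-1=O_p\{n^{-1/2}+n^{-r}(\log n)^{2K}\}.$$
*If $r>1/2$ and $V>0$, then $\hat V\to V$ in probability and (5.3) holds, with $L=\lceil\log^2n\rceil$. If $r=1$, the condition $\rho<1$ follows from connectedness.*

*Proof.* Suppose first that the chain is stationary. For $l\ge2$, the pair $(S_{1+l},X_1)$ is obtained from $(X_2,S_2)$ by applying a Markov kernel to each coordinate. Its density with respect to $\sigma\times\pi$ therefore has $L^{1+r}$-norm at most that of $w$. By Hölder's inequality, $Ew(S_{1+l},X_1)^r\le\iint w^{1+r}$. Since $\min(w,n)\le n^{1-r}w^r$, we have $k=O(n^{1-r})$.

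Each step of the chain contracts centred square-integrable densities by the factor $\rho$. Truncating $w$ at a level $R$ gives, for $L\ge3$,
$$\beta(L)\le2R^{-r}\iint w^{1+r}+\rho^{L-2}R^{1/2}.$$
Optimizing over $R$ shows that $\beta(L)$ decays exponentially, so Theorem 2 applies. When $r=1$, the operator $P$ is Hilbert–Schmidt and attains its norm. Then $\rho=1$ would give a non-constant $\xi$ with $\xi(X_1)=P\xi(S_1)$, contrary to connectedness.

It remains to remove stationarity, here and in Theorem 1. In constructing $B$ and $h_{ij}$, replace $S_1$ by a draw from its stationary conditional distribution given $X_1$. This alters (3.4), and the count in Lemma 2, by at most 1. The new sequence has a density with respect to the stationary law, depending on $X_1$ alone. Events of probability tending to 1 therefore retain that property. By mixing, the normalized score is asymptotically independent of $X_1$, so its limit is unchanged. ∎

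For data augmentation, the two terms in (6.1) have the same expectation. For independent pairs, the second has expectation at most 1. In these cases the moment condition for efficiency is that $w\in L^p(\sigma\times\pi)$ for some $p>3/2$.

### 6.2. Entropic transport

An entropic transport plan between $\sigma$ and $\pi$ has a density $w(s,x)$ equal to $\exp\{-\mathrm{cost}(s,x)\}$ times a function of $s$ and a function of $x$. Its empirical version is $A/n$, where $A$ is the doubly stochastic scaling of $\{w(S_i,X_j)\}$. The $S_i$ and $X_j$ are now two independent random samples.

**Corollary 2.** *Suppose that $w>0$, $\rho<1$ and $w\in L^p(\sigma\times\pi)$ for some $p>3/2$. For bounded measurable $h$, put*
$$\xi=\sum_{l\ge0}(PP^*)^l(h_1-Ph_2),\qquad \zeta=h_2-h_0-P^*\xi .$$
*Then, in distribution,*
$$n^{1/2}\Big(n^{-1}\sum_{i,j}A_{ij}h_{ij}-h_0\Big)\to N\Big(0,\int\xi^2\,d\sigma+\int\zeta^2\,d\pi\Big).$$
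*If $p\ge2$, the condition $\rho<1$ is automatic.*

*Proof.* We may assume that $p\le2$. Take $k=\iint w\min(w,n)=O(n^{2-p})$ and $L=\lceil\log^2n\rceil$. The conditional law of $X_t$ entered the proof of (5.9) only through (5.7). Those bounds now hold because every $w(S_i,X_j)$ has mean 1.

Define $\xi_L$ and $\zeta_L$ by using $L$ terms of the series, and apply (5.9) to $h-h_0-\xi_L-\zeta_L$. Its conditional mean given $x$ is 0. Its conditional mean given $s$ is $(PP^*)^L(h_1-Ph_2)$, which is negligible. Hence
$$\sum A_{ij}h_{ij}-nh_0=\sum\xi(S_i)+\sum\zeta(X_j)+o_p(n^{1/2}).$$
The last assertion follows as in Corollary 1. ∎

Harchaoui *et al.* (2024) obtained a limit of this form for an estimator based on permanents, under square integrability and a spectral gap. They conjectured it for the scaled table. González-Sanz *et al.* (2022) proved it for quadratic cost on compact sets, and González-Sanz and Hundrieser (2023) for bounded measurable costs. Rigollet and Stromme (2025) gave dimension-free rates under boundedness. For bounded $h$, Corollary 2 needs neither a bounded cost nor square integrability.

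## 7. Failures of maximum likelihood

**Theorem 3.** *In each of the following, $\mu$ is counting measure, $q$ is the transition matrix and $S_t=X_{t-1}$.*

*(a) For $0<r<1/2$, the stationary hub chain of Section 2 has $\rho^2\le3/4$ and $k\asymp n^{1-r}$. It satisfies (6.1) with every exponent less than $r$, and the indicators of $a$ and $b$ are covered. For some $\delta>0$, with probability tending to 1,*
$$\hat\mu(b)/\hat\mu(a)\ge1+\delta k/n .$$

*(b) There is an irreducible, aperiodic, null recurrent chain with connected samplers, and states $a,b$, such that $\hat\mu(b)/\hat\mu(a)\to0$ in probability. The true ratio is 1, and transition counts estimate it consistently.*

*Proof.* By the *flow* from one set of states to another we mean the sum of $A_{ij}$ over samplers in the first set and draws in the second.

(a) The stationary probabilities of $a$, $b$ and $y$ are $1/8$, $3/8$ and $p_y/2$. Thus $w(y,y)=1/p_y$, and all other values of $w$ are at most 2. This gives the assertions about moments and about $k$. Coverage is provided by the hubs. Since every state leads to $b$ with probability at least $1/4$,
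$$E\,\mathrm{var}\{\xi(X_1)|X_0\}\ge\tfrac14E\{\xi(X_1)-\xi(b)\}^2 ,$$
and so $\rho^2\le3/4$.

Let $F$ be the flow from the hubs to $b$. Let $I_y$ be the flow from the hubs to $y$, and $O_y$ the flow from $y$ to $b$. If $y$ is used $N_y$ times as a sampler, then
$$I_y=2Fp_y\,\hat\mu(y)/\hat\mu(b),\qquad N_y=O_y\{1+I_y/(2Fp_y)\}.$$
The samplers and the draws are the same states, apart from $X_0$ and $X_n$. So (3.1) gives $\sum|I_y-O_y|\le3$. With $z_y=\min(I_y,O_y)$,
$$N_y\ge z_y+z_y^2/(2Fp_y)\ge3z_y-2Fp_y ,$$
and $z_y=0$ when $N_y=0$. Let $\Delta$ be the sum of $p_y$ over those $y$ with $N_y=0$. The total flow into $b$ is then at most
$$F+\tfrac13\sum N_y+\tfrac23F(1-\Delta)+3 .$$
By (3.1) this flow equals $3n/8+O_p(n^{1/2})$, whereas $\sum N_y=n/2+O_p(n^{1/2})$. Hence $F\ge(1+2\Delta/5)\,n/8+O_p(n^{1/2})$. The flow from the hubs to $a$ is $n/8+O_p(n^{1/2})$, so
$$\hat\mu(b)/\hat\mu(a)\ge1+2\Delta/5+O_p(n^{-1/2}).$$

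The number of visits to integers exceeding $n^{1-r}$ has mean and variance $O(n^{1-r})$. With probability tending to 1, therefore, at most a fixed multiple of $n^{1-r}$ distinct integers are visited. Since $p_y$ is decreasing, $\Delta$ is then at least a fixed multiple of $n^{-r}$.

(b) The states are $a$, $b$, the levels $l=1,2,\dots$ and, for each $l$, a cloud of $4^l$ further states. The chain starts at $a$ and moves as follows.

- A hub leads to $a$, $b$ and level $l$ with probabilities $1/4$, $1/4$ and $2^{-l-1}$.
- Level $l$ leads to $b$ with probability $1/(2l)$, and otherwise to a uniform point of its cloud.
- A point of that cloud leads to itself or to level $l+1$ with equal probability.

An excursion from level 1 survives to level $l$ with probability of order $l^{-1/2}$. The chain is therefore null recurrent, and $b$ is visited $O_p(n^{1/2})$ times. The hub sampler links $a$, $b$ and all the levels, and each level links $b$ to its cloud, so the samplers are connected. Counts of moves out of the hubs estimate the ratio consistently.

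The hubs occupy $o_p(n)$ steps, and a stay in a cloud has mean length 2. So the levels receive at least $n/4$ visits, with probability tending to 1. Each level is visited at most once per excursion, so at least $n/5$ of these visits are to levels beyond $n^{1/4}$.

The total flow into $b$ is $O_p(n^{1/2})$. Hence, with probability tending to 1, some level $l>n^{1/4}$ is used as a sampler, sends at least half of its flow to its cloud, and does not have $X_n$ in its cloud.

Let $y$ be the point of this cloud with the greatest estimated mass. The number of points visited in the cloud is at most the number of uses of level $l$. Thus the flow from $l$ to $y$ is at least $1/2$, and
$$\hat\mu(b)\le2ln\,4^{-l}\hat\mu(y).$$
By (3.1), the flow from $y$ to level $l+1$ is at least $1/4$, so $\hat\mu(y)\le4n\,\hat\mu(l+1)$.

The flow from the hubs to level $l+1$ is at most $n$. Their flow to $a$ is at least $1/2$ once $a$ has been drawn. Hence $\hat\mu(l+1)\le2n\,2^l\hat\mu(a)$. Together, these bounds give
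$$\hat\mu(b)/\hat\mu(a)\le16\,l\,n^3\,2^{-l},$$
which tends to 0 uniformly over $l>n^{1/4}$. ∎

Coverage cannot simply be omitted from Theorem 1(b) either. Alter the hub chain so that $y$ leads with equal probability to $b$ or to a new state $y'$, and $y'$ leads to $b$. A state with $p_y\asymp1/n$ is visited exactly once, and followed by $y'$, with probability bounded away from 0. The likelihood equation for $y'$ then requires that move to have fitted probability 1. As the scaling iteration proceeds, $\hat c(f)/\hat\mu(b)$ diverges for every strictly positive summable $f$.

The requirement $k^2/n\to0$ parallels the condition of Portnoy (1988) for exponential families of growing dimension. Here the nominal dimension may be $n$ on both sides of the threshold.

## 8. Conclusions

Kong *et al.* were right that an unknown constant at every draw need not prevent consistent estimation. For covered integrands, an ergodic chain with connected samplers requires no further condition. Vardi was right that irreducibility is insufficient, and even recurrence does not repair it. Under the mixing, overlap and coverage conditions of Theorem 2, the constants add an error of order $k/n$, up to powers of $L$, and Theorem 3 shows that this order is attained.

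Several matters remain open. We have not optimized $K$, so (5.2) describes orders of magnitude and is not a numerical guarantee. The boundary exponent $r=1/2$ in Corollary 1 is undecided. Coverage is sufficient for consistency, but we have not found the exact class of integrands. The variance result concerns the truncated series, and not the full generalized inverse. Finally, in both parts of Theorem 3 a simple estimator that uses the labels of the draws does better than maximum likelihood. It would be useful to have a general correction that attains the information bound for Markov designs when $n^{1/2}\ll k\ll n$.
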